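# Trading the Penalty Parameter for a Change of Distribution in Stochastic Programming with Power Divergences

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A φ-divergence penalty carries a parameter $p$ that expresses the decision maker's attitude toward violated constraints. The paper asks when raising $p$ has exactly the effect of changing the distribution of a bounded random right-hand side, the penalties being compared near its mean. For the power divergence of order $\alpha$, one constraint and any fixed $p>1$, such a distribution exists for all bounded data if and only if $\alpha\le0$, or $\alpha=2$, or $\alpha\ge3$, or $\alpha=1$ and $p$ is an integer. With two or more constraints only the cases of order 1 and 2 remain. For $\alpha\le 0$ and $\alpha\ge 3$ the new distributions form a semigroup, which at $\alpha=0$ consists of rescaled free convolution powers. It obeys a central limit theorem whose limits are symmetric beta laws, reducing to two points at $\alpha=3$.

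**Key Words:** Stochastic Programming, Penalty Parameter, Power Divergence, Certainty Equivalent, Free Convolution Powers, Moment Problem.

## 1. Introduction

Let $b$ be a bounded random vector in $\mathbb R^d$, and consider the program with a stochastic right-hand side

$$\text{(SP)}\qquad \inf\{g_0(x):\ g(x)\ge b\}.$$

Ben-Tal and Teboulle [3] replace it by

$$\text{(DP)}_{p,b}\qquad \inf_x\{g_0(x)+P_{p,b}(g(x))\},$$

where $p>0$ and

$$P_{p,b}(s)=\inf\{p\,E\phi(Z):\ Z\ge0,\ EZ=1,\ E[Zb]\le s\}.$$

They express this penalty through the certainty equivalent

$$S_p(X)=p\sup_{\eta}\{\eta+Eu(X/p-\eta)\},\qquad u(t)=-\phi^*(-t),$$

and interpret $1/p$ as a measure of risk aversion.

In this model $b$ is objective and $p$ is subjective. For the relative entropy, however, the two cannot be told apart. If $p$ is an integer, then $P_{p,b}=P_{1,b'}$, where $b'$ is the average of $p$ independent copies of $b$. For the quadratic kernel the same is true near $Eb$, with $b'=Eb+(b-Eb)/\sqrt p$. Taking for $\phi$ the power kernels of Cressie and Read [5], of order $\alpha\in\mathbb R$, we ask:

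(1) For which $\alpha$ and $p>1$ can the parameter always be absorbed into the distribution of $b$?

(2) Does the answer depend on the number of constraints?

(3) How does the new right-hand side compare with $b$, and do the two programs have the same solutions?

Besides the orders 1 and 2, one case can be read off from the literature. Up to signs, $y\mapsto S_1(yX)$ is the φ-cumulant generating function of Agrawal and Horel [1]. For $\alpha=0$ and small $y$ it is an integrated $R$-transform; compare Guionnet and Maïda [7]. Question (1) then asks for fractional free convolution powers. These were constructed for large $p$ by Bercovici and Voiculescu [4], and for all $p\ge1$ by Nica and Speicher [10].

For $\alpha<1$ one is led to invert the generalized Stieltjes transform of order $1/(1-\alpha)$. Demni [6] proposed this as a source of deformed free cumulants and computed the transform for several beta laws, including the limit laws found below for $\alpha\le0$. Those laws are also studied in [2] as candidates for non-classical Gaussians. Wojakowski [13] obtained powers for deformations of free convolution by invertible transformations of measures. The transformation arising here is not onto, and the difficulty is to show that its range is preserved. Mergny [8] recently proved positivity for a different deformation, based on the Markov–Krein transform. To our knowledge, positivity of the powers considered here was known only for $\alpha=0,1,2$.

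Section 2 turns question (1) into a moment problem. Section 3 proves the inequality for complex power means on which the paper rests. In Section 4 we deduce that, for one constraint, every $p\ge1$ can be absorbed when $\alpha\le0$ or $\alpha\ge3$. Section 5 completes the answer to (1) and (2). For every $p>1$, absorption fails for some two-point $b$ when $0<\alpha<3$ and $\alpha\ne1,2$. For $d\ge2$ it fails for some $b$ at every order other than 1 and 2.

Section 6 answers (3) for one constraint and $\alpha\le 0$ or $\alpha\ge3$. The two penalties agree down to a distance of order $p^{-1/2}$ below the mean, and this order is optimal. If the mean-value program has a Lagrange multiplier, the two programs have the same solutions for all large $p$.

## 2. Power Divergences and Equivalent Right-Hand Sides

All random vectors are bounded. We write $(a)_n=a(a+1)\cdots(a+n-1)$, and $[t^n]$ for the coefficient of $t^n$. The length of the smallest interval containing the support of $X$ is denoted by $\operatorname{osc}X$. The kernel is

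$$\phi(t)=\frac{t^\alpha-\alpha t+\alpha-1}{\alpha(\alpha-1)},\qquad t\ge0,$$

with the limiting forms at $\alpha=0,1$. For $\alpha\neq1$ put

$$\beta=\frac1{\alpha-1},\qquad \theta=1-\beta=\frac{\alpha-2}{\alpha-1}.$$

The condition "$\alpha\le0$ or $\alpha\ge3$" becomes $-1\le\beta\le\frac12$, or equivalently $\frac12\le\theta\le2$. For $|t|<|\beta|$,

$$u'(t)=(1-t/\beta)^\beta,\qquad \alpha u(t)=1-(1-t/\beta)u'(t).\tag{2.1}$$

**Definition 2.1.** A bounded random vector $b'$ is a *$p$-equivalent* of $b$ if $S_1(y^Tb')=S_p(y^Tb)$ for all $y$ near $0$.

**Lemma 2.1.** Let $\alpha\ne1$ and $W(y)=S_1(yX)$. On the interval $|y|\operatorname{osc}X<|\beta|$, the function $W$ and the maximizer $\eta(y)$ are real analytic, and

$$Eu'(yX-\eta)=1,\qquad W'=E[Xu'(yX-\eta)],\qquad \eta=\alpha W-(\alpha-1)yW'.\tag{2.2}$$

Moreover, $W'(0)=EX$ and $W''(0)=-\operatorname{Var}X$.

*Proof.* The first equation has a solution between the extreme values of $yX$. There $|yX-\eta|<|\beta|$, so $u$ is analytic and $u''<0$. By concavity the solution is the maximizer, and by the implicit function theorem it is analytic. Differentiation gives the formula for $W'$ and the values at $0$. The last equation follows by taking expectations in (2.1). □

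The same argument shows that $W(y)=S_p(y^Tb)$ is analytic near $0$, with gradient $Eb$ and Hessian $-\operatorname{Cov}(b)/p$ at $0$. This holds for $\alpha=1$ as well. Since $u(t)\le tz+\phi(z)$, with equality at $z=u'(t)$, we have the duality relation of [3]:

$$P_{p,b}(s)\ge W(y)-y^Ts\qquad(y\ge0).\tag{2.3}$$

If $y$ is in the range of Lemma 2.1, $s\ge\nabla W(y)$ and $y^T(s-\nabla W(y))=0$, then equality holds, with optimal density $Z=u'(y^Tb/p-\eta)$.

**Proposition 2.1.** If $P_{1,b'}=P_{p,b}$ near $Eb$, then $b'$ is a $p$-equivalent of $b$. The converse holds if $\operatorname{Cov}(b)$ is nonsingular.

*Proof.* For small $y\ge0$, the convex function $P_{p,b}(s)+y^Ts$ attains its minimum $S_p(y^Tb)$ at a point close to $Eb$. If the penalties agree there, this point is a local, hence global, minimizer of $P_{1,b'}(s)+y^Ts$. The latter minimum is $S_1(y^Tb')$. Analyticity extends the equality to all small $y$.

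Conversely, if the Hessian is negative definite and $s$ is near $Eb$, the maximum of $W(y)-y^Ts$ over $y\ge0$ is attained at a small $y$. Its optimality conditions give equality in (2.3) for both penalties. □

For scalar $X$ and $\alpha\ne1$, let $K=K_X$ be the analytic solution of

$$E(1+K(t)-tX)^\beta=1,\qquad K(0)=0.\tag{2.4}$$

Thus $\eta(y)=\beta K(y/\beta)$. Note that $K_{cX+c'}(t)=K_X(ct)+c't$.

**Lemma 2.2.** (a) If $X'$ is a $p$-equivalent of $X$, then

$$K_{X'}(t)=pK_X(t/p).\tag{2.5}$$

Suppose now that $\beta$ is not a positive integer.

(b) For $n\ge1$,

$$EX^n=\frac{n!}{(\theta)_n}[t^n](1+K)^{n-\beta}=\sum_{k=1}^n\frac{n!}{k!\,(\theta)_{n-k}}[t^n]K^k.\tag{2.6}$$

(c) $X'$ is a $p$-equivalent of $X$ if and only if its moments are

$$m_n(p)=\sum_{k=1}^n\frac{n!\,p^{k-n}}{k!\,(\theta)_{n-k}}[t^n]K_X^k.\tag{2.7}$$

(d) If $K$ is analytic with $|K|\le\frac12$ on $|t|\le r$, then any probability measure with the moments (2.6) is supported in $[-2/r,2/r]$.

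*Proof.* By (2.2), $[y^n]\eta=\beta^{-1}(1+\beta-n)[y^n]W$. Since $S_p(yX)=pW(y/p)$, this proves (a). It also proves the converse of (a) when $\beta$ is not a positive integer.

With $v=t/(1+K(t))$, equation (2.4) reads $E(1-vX)^\beta=(1+K(t))^{-\beta}$. Lagrange inversion gives

$$\frac{(-\beta)_n}{n!}EX^n=\frac{-\beta}{n}[t^{n-1}]K'(1+K)^{n-\beta-1}=\frac{-\beta}{n-\beta}[t^n](1+K)^{n-\beta},$$

which is (b).

In (2.6) the coefficient $[t^n]K$ occurs only in the term $k=1$, with a nonzero factor. So the first $n$ moments and the first $n$ coefficients of $K$ correspond under a triangular polynomial bijection with polynomial inverse. This gives (c).

Finally, Cauchy's estimate in (2.6) gives $\limsup|EX^n|^{1/n}\le 3/(2r)$, and (d) follows. □

**Example 2.1** [Relative entropy]. For $\alpha=1$, $S_p(X)=-p\log Ee^{-X/p}$. If $p$ is an integer, the mean of $p$ independent copies of $b$ is a $p$-equivalent.

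**Example 2.2** [Quadratic kernel]. For $\alpha=2$ and small $y$, $S_p(y^Tb)=y^TEb-\operatorname{Var}(y^Tb)/(2p)$. So $Eb+(b-Eb)/\sqrt p$ is a $p$-equivalent.

**Example 2.3** [Reverse relative entropy]. For $\alpha=0$, $K(t)/t$ is the $R$-transform. Then (2.5) describes the $p$-th free convolution power, dilated by $1/p$.

## 3. An Inequality for Power Means

In this section $\beta\in(-1,0)\cup(0,\frac12]$, so that $\alpha=1+1/\beta$ is negative or at least 3. For a nonzero finite positive measure $\mu$ of compact support and $\operatorname{Im}w>0$, put

$$f(w)=\int(w-x)^\beta\mu(dx),\qquad F=f^{1/\beta},\qquad \Theta=fF'=\frac{Ff'}{\beta}=\frac{(f^\alpha)'}{1+\beta}.$$

Powers are principal, and on the real axis we use limits from above.

The values of $f$ lie in the sector $\{\varrho e^{i\beta\vartheta}:\varrho>0,\ 0\le\vartheta\le\pi\}$, whose opening is less than $\pi$. Hence $F$ maps the upper half-plane into itself. If $\mu$ has finitely many atoms, at least two, and no other mass, then $F$ and $f^\alpha$ are continuous up to the real axis. They are analytic across it away from the atoms. Near infinity, $f$ and $\Theta$ equal $w^\beta$ times analytic functions of $1/w$.

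We use Hadamard's finite part. If $h$ is $w^{-\beta-3}$ times a function analytic at $0$, its integral from $\varepsilon$ to a fixed endpoint equals a constant plus a series in the powers $\varepsilon^{j-\beta-2}$, $j\ge0$. We denote the constant by $\mathrm{Pf}\!\int h$. No exponent is zero. Consequently the endpoint $0$ contributes nothing when we integrate by parts, rotate the ray of integration, or make an analytic change of variable fixing $0$. Also $\mathrm{Pf}\!\int h_1\ge\mathrm{Pf}\!\int h_2$ whenever $h_1-h_2$ is nonnegative and integrable.

**Theorem 3.1.** Let $\mu$ have finite support, with atoms on both sides of $0$ and none at $0$. Then

$$J(\mu):=\operatorname{Im}\int_0^{i\infty}w^{-\beta}\Theta''(w)\,dw\ \ge\ 0.$$

*Proof.* Integration by parts gives

$$J=\beta(1+\beta)\operatorname{Im}\mathrm{Pf}\!\int_0^{i\infty}w^{-\beta-2}\Theta\,dw=\beta(2+\beta)\operatorname{Im}\mathrm{Pf}\!\int_0^{i\infty}w^{-\beta-3}f^\alpha\,dw.\tag{3.1}$$

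We have $\Theta=\int F(w)(w-x)^{\beta-1}\mu(dx)$. Split the first expression in (3.1) as $J_-+J_+$, according to the sign of $x$.

Reflect $\mu$ in the origin. On the imaginary axis, $F(w)(w-x)^{\beta-1}$ is then replaced by $e^{i\pi\beta}$ times its conjugate. Since

$$\operatorname{Im}\mathrm{Pf}\!\int_0^{i\infty}w^{-\beta-2}h\,dw=-\operatorname{Re}\Big[e^{-i\pi\beta/2}\,\mathrm{Pf}\!\int_0^\infty \xi^{-\beta-2}h(i\xi)\,d\xi\Big],$$

reflection interchanges $J_-$ and $J_+$, and preserves $J$.

For $a\ge0$ outside the atoms, $f(a)=A(a)+A_1(a)+e^{i\pi\beta}B(a)$, where

$$A=\int_{x<0}(a-x)^\beta d\mu,\qquad A_1=\int_{0<x<a}(a-x)^\beta d\mu,\qquad B=\int_{x>a}(x-a)^\beta d\mu.$$

For $s>0$ and $t\ge0$, let $\Phi(s,t)=\operatorname{Im}(s+e^{i\pi\beta}t)^{1/\beta}\ge0$. Writing $s+e^{i\pi\beta}t=\varrho e^{i\beta\vartheta}$ with $0\le\vartheta\le\pi$, we find

$$\begin{aligned}\Phi_s&=\beta^{-1}\varrho^{1/\beta-1}\sin\big((1-\beta)\vartheta\big),\\ \Phi_t&=\beta^{-1}\varrho^{1/\beta-1}\sin\big(\pi\beta+(1-\beta)\vartheta\big),\\ \Phi_{tt}&=(1-\beta)\beta^{-2}\varrho^{1/\beta-2}\sin\big(2\pi\beta+(1-2\beta)\vartheta\big).\end{aligned}\tag{3.2}$$

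**(a) The case $0<\beta\le\frac12$.** It suffices to show $J_-\ge0$. Its integrand is $O(|w|^{-2})$ at infinity, so we may rotate the ray to the positive axis:

$$J_-=\beta(1+\beta)\,\mathrm{Pf}\!\int_0^\infty a^{-\beta-2}\,\Phi(A+A_1,B)\,\frac{A'}{\beta}\,da.$$

All three derivatives in (3.2) are nonnegative. Let $c_1t-c_0$ be the tangent to the convex function $\Phi(1,t)$ at $t=B(0)/A(0)$. Then $c_1\ge0$, and $c_0\ge0$ because $\Phi(1,0)=0$. The function $D=c_1B-c_0A$ is therefore nonincreasing, and $D(0)=A(0)\Phi(1,B(0)/A(0))>0$.

Put $H=(A^{1/\beta})'$. The function $A^{1/\beta}$ maps the upper half-plane into itself, and it is real analytic to the right of the largest negative atom $x_-$. By Nevanlinna's representation,

$$H(a)=c+\int_{(-\infty,x_-]}(a-x)^{-2}\varsigma(dx),\qquad c\ge0,\quad \varsigma\ge0.$$

So $H$ is nonnegative, nonincreasing and convex on $[0,\infty)$. Using these properties and the homogeneity of $\Phi$, we obtain

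$$\Phi(A+A_1,B)\frac{A'}{\beta}\ \ge\ HD_+\ \ge\ \big(H(0)+H'(0)a\big)D_+\ \ge\ H(0)D+H'(0)D(0)\,a.$$

Each inequality loses only $O(a^2)$ at $a=0$, so the finite parts can be compared.

We have $\mathrm{Pf}\!\int_0^\infty a^{-\beta-1}da=0$. For $x>0$, the elementary antiderivatives, which are multiples of $(x/a\mp1)^{1+\beta}$, give

$$\mathrm{Pf}\!\int_0^x a^{-\beta-2}(x-a)^\beta da=0,\qquad \mathrm{Pf}\!\int_0^\infty a^{-\beta-2}(x+a)^\beta da=-\frac1{(1+\beta)x}.$$

Hence $J_-\ge\beta c_0H(0)\int_{x<0}|x|^{-1}d\mu\ge0$.

**(b) The case $-1<\beta<0$.** Rotating the ray in the last expression of (3.1) gives

$$J=\beta(2+\beta)\,\mathrm{Pf}\!\int_0^\infty a^{-\beta-3}\operatorname{Im}\big(A+A_1+e^{i\pi\beta}B\big)^\alpha da.\tag{3.3}$$

The derivative of the imaginary part with respect to $A$ is $\alpha\Phi\le0$.

Let $r$ be the mean of $1/|x|$ over the negative atoms, with weights $|x|^\beta d\mu/A(0)$. By Jensen's inequality $A(a)\ge A(0)(1+ra)^\beta$, and the difference is $O(a^2)$ at $0$. The right side corresponds to a single atom at $-1/r$. Replacing the negative atoms by this one thus adds a nonnegative integrable function to the integrand of (3.3). As $\beta(2+\beta)<0$, this does not increase $J$. By reflection, the positive atoms can be replaced in the same way.

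We may therefore assume that there are just two atoms, $-1/r$ and $1/r'$. Reflecting if necessary, we may also assume that $B_0:=B(0)\ge A_0:=A(0)$.

The integrand of (3.3) vanishes for $a>1/r'$. Substitute $v=(r+r')a/(1+ra)$, and put $h(v)=A_0+e^{i\pi\beta}B_0(1-v)^\beta$. Then $f(a)=(1+ra)^\beta h(v)$, and

$$J=\beta(2+\beta)(r+r')^{\beta+2}\operatorname{Im}\mathrm{Pf}\!\int_0^1v^{-\beta-3}h^\alpha\,dv.$$

From $(1-v)h'=-\beta(h-A_0)$ we get

$$\frac d{dv}\Big[(1-v)v^{-\beta-2}h^\alpha\Big]=(1+\beta)A_0v^{-\beta-2}h^{1/\beta}-(2+\beta)v^{-\beta-3}h^\alpha.$$

The bracket vanishes at $v=1$, so

$$J=\beta(1+\beta)A_0(r+r')^{\beta+2}\,\mathrm{Pf}\!\int_0^1v^{-\beta-2}\,\Phi\big(A_0,B_0(1-v)^\beta\big)\,dv.$$

When $t\ge s$ we have $\vartheta\ge\pi/2$, and then $\Phi_t\le0$ by (3.2). Thus the factor $\Phi$ in the integrand is at most its value at $v=0$. The finite part is consequently at most

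$$\Phi(A_0,B_0)\,\mathrm{Pf}\!\int_0^1v^{-\beta-2}dv=-\frac{\Phi(A_0,B_0)}{1+\beta}<0.$$

Since $\beta<0$, it follows that $J>0$. □

## 4. Existence of an Equivalent Right-Hand Side

Let $-1\le\beta\le\frac12$, $\beta\ne0$, and put $p=e^\tau$. Under (2.5) the coefficient $[t^n]K$ is multiplied by $e^{(1-n)\tau}$. By the triangular bijection (2.6), the numbers (2.7) solve an autonomous system

$$\dot m_n=V_n(m)=(1-n)m_n+(\text{a polynomial in }m_1,\dots,m_{n-1}).\tag{4.1}$$

For a polynomial $Q=\sum Q_nx^n$ write $m(Q)=\sum Q_nm_n$ and $V(Q)=\sum Q_nV_n(m)$, where $m_0=1$ and $V_0=0$.

**Lemma 4.1.** If $m$ is the moment sequence of a compactly supported probability measure $\mu$, then for large $z$

$$\sum_{n\ge0}\frac{(-\beta)_n}{n!}V_n(m)\,z^{\beta-n}=\beta f(z)\big(F'(z)-1\big).\tag{4.2}$$

*Proof.* Put $f_p=\sum_n(-\beta)_nm_n(p)z^{\beta-n}/n!$ and $F_p=f_p^{1/\beta}$. Equation (2.4) says that $F^{-1}(v)=v+vK(1/v)$. The computation in Lemma 2.2(b) is valid for formal series, so (2.5) gives

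$$F_p^{-1}(v)=F^{-1}(pv)-(p-1)v.$$

Differentiation at $p=1$ yields $\partial_pF_p=F(F'-1)$, and (4.2) follows. □

For $\beta=-1$ this is a form of the Burgers equation for free convolution powers; see [12].

**Lemma 4.2.** Suppose also that $\beta>-1$ and that $\mu$ has finite support. If a real polynomial $q$ vanishes on that support, then $V(q^2)\ge0$.

*Proof.* For a single atom $F'=1$ and $V=0$. Otherwise expand $\Theta=\sum_n(-\beta)_n\nu_nz^{\beta-n}/n!$. By (4.2), $V_n=\beta(\nu_n-m_n)$. Since $m(q^2)=0$, we have $V(q^2)=\beta\nu(q^2)$.

On the closed upper half-plane, away from the atoms, define the analytic function

$$\Gamma(z)=\int_0^{i\infty}w^{-\beta}\Theta''(z+w)\,dw.$$

For large $|z|$ we may integrate term by term, using

$$\int_0^{i\infty}w^{-\beta}(z+w)^{\beta-n-2}dw=\frac{n!}{(1-\beta)_{n+1}}\,z^{-n-1}.$$

The result is

$$\Gamma(z)=-\beta\sum_{n\ge0}\nu_nz^{-n-1}.\tag{4.3}$$

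Near an atom $x_j$, put $\zeta=z-x_j$. If $\beta>0$, then $f^\alpha$ is an analytic function of $(\zeta,\zeta^\beta)$. If $\beta<0$, it is $\zeta^{1+\beta}$ times an analytic function of $(\zeta,\zeta^{-\beta})$. In both cases $\Theta''=O(|\zeta|^{\beta-3})$. For $w$ on the ray of integration, $|\zeta+w|\ge(|\zeta|+|w|)/\sqrt2$, and therefore $\Gamma=O(|\zeta|^{-2})$. So $q^2\Gamma$ is bounded near the atoms.

Apply Cauchy's theorem to $q^2\Gamma$ on a large upper half-disc of radius $R$, and take imaginary parts. By (4.3), only the coefficient of $1/z$ contributes on the semicircle. Thus

$$\pi V(q^2)=\int_{-R}^Rq(x)^2\operatorname{Im}\Gamma(x)\,dx.$$

On the two unbounded intervals free of atoms, $\operatorname{Im}\Gamma$ is real analytic and vanishes for large $|x|$, so it vanishes identically. Between two atoms, $\operatorname{Im}\Gamma(x)$ is the value of $J$ at the translate of $\mu$ by $-x$. This is nonnegative by Theorem 3.1. □

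We need the following classical facts on moments [11].

(M1) A sequence with $m_0=1$ whose Hankel matrices $(m_{i+j})_{i,j=0}^n$ are all positive semidefinite is the moment sequence of a probability measure on $\mathbb R$.

(M2) If $m_0=1$ and the single matrix $(m_{i+j})_{i,j=0}^n$ is positive semidefinite, there is a finitely supported probability measure with moments $m_j$ for $j<2n$, and with $2n$-th moment $m_{2n}-c$ for some $c\ge0$.

**Theorem 4.1.** Let $\alpha\le0$ or $\alpha\ge3$. Every bounded random variable $b$ has, for every real $p\ge1$, a $p$-equivalent $b_p$. Its law is unique, and $(b_p)_{p'}$ has the law of $b_{pp'}$.

*Proof.* First let $\beta>-1$. We use Nagumo's boundary argument [9]. Fix $n$, and let $m^0$ and $\gamma$ be the vectors of the first $2n$ moments of $b$ and of a standard normal variable. For $0<\varepsilon<1$ consider

$$\dot m=V(m)+\varepsilon(\gamma-m),\qquad m(0)=(1-\varepsilon)m^0+\varepsilon\gamma.$$

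By (4.1) this can be solved one linear equation at a time. The solution therefore exists for all $\tau\ge0$ and is continuous in $\varepsilon$. Its Hankel matrix is positive definite at $\tau=0$.

Suppose that the matrix first becomes singular at $\tau_0$. Then $m(q^2)=0$ at $\tau_0$ for some real $q\ne0$ of degree at most $n$, and $\dot m(q^2)\le0$ there. Take the measure $\mu$ and the number $c$ given by (M2). With $q_n$ the coefficient of $x^n$ in $q$,

$$0=\int q^2d\mu+c\,q_n^2.$$

So $q$ vanishes on the support of $\mu$, and either $c=0$ or $\deg q<n$. In both cases, by (4.1), $V(q^2)$ has the same value at $m(\tau_0)$ as at the moments of $\mu$. Lemma 4.2 now gives $\dot m(q^2)\ge\varepsilon\gamma(q^2)>0$, a contradiction.

Letting $\varepsilon\to0$, we see that all Hankel matrices of $(m_n(p))$ are positive semidefinite for $p\ge1$. The numbers $m_n(p)$ are continuous in $\beta$, so this also holds for $\beta=-1$.

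By (M1) they are the moments of a probability measure. It has compact support by Lemma 2.2(d), and is therefore unique. It is a $p$-equivalent by Lemma 2.2(c). The last assertion follows from (2.5). □

**Remark.** Let $0<\lambda=-\beta\le1$. The function $1/F$ is the Cauchy transform of a probability measure $\rho$, and

$$\int(z-x)^{-\lambda}\mu(dx)=\Big(\int(z-x)^{-1}\rho(dx)\Big)^\lambda.$$

This is the relation studied in [6]. Theorem 4.1 shows that the measures $\rho$ obtained from compactly supported probability measures $\mu$ form a class closed under all free convolution powers $p\ge1$. We do not settle whether it is closed under the free convolution of two different members.

## 5. The Admissible Orders

The counterexamples come from rare events and use the following observation.

**Lemma 5.1.** Let $c\notin\{0,-1,-2,\dots\}$. If $u_k=(a)_k/(c)_k$ is a termwise limit of moment sequences of probability measures, then $|a|\le|c|$.

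*Proof.* Jensen's inequality gives $u_{2k}\ge(a/c)^{2k}$, whereas $u_k$ grows at most polynomially. □

**Theorem 5.1.** Fix $p>1$ and $d\ge1$. Every bounded random vector in $\mathbb R^d$ has a $p$-equivalent if and only if one of the following holds:

(i) $\alpha=2$;

(ii) $\alpha=1$ and $p$ is an integer;

(iii) $d=1$, and $\alpha\le0$ or $\alpha\ge3$.

*Proof.* Sufficiency is contained in Examples 2.1 and 2.2 and in Theorem 4.1. For necessity, note that if $b'$ is a $p$-equivalent of $b$, then $y^Tb'$ is one of $y^Tb$. A counterexample in one dimension therefore serves in all higher dimensions. Let $X_\varepsilon$ equal $1$ with probability $\varepsilon$, and $0$ otherwise.

**(a) $\alpha=1$.** A $p$-equivalent of $X_{1/2}$ has Laplace transform $((1+e^{-y/p})/2)^p$ near $0$. This extends to an entire function only if $p$ is an integer.

**(b) $\beta=N\ge2$ is an integer.** Let $X'$ be a $p$-equivalent of $X=X_{1/2}$. By (2.5), the polynomials

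$$E(1+k-tX)^N-1\qquad\text{and}\qquad E(1+pk-ptX')^N-1$$

in $(k,t)$ both vanish on the arc $k=K_X(t)$. The first is $\frac12[(1+k)^N+(1+k-t)^N-2]$, which is irreducible of degree $N$. So the second is a constant multiple of it. At $t=0$, the coefficients of $k$ and $k^N$ then give $p=p^N$, which is impossible.

**(c) $\alpha\ne1$, and $\beta$ is not a positive integer.** Suppose that each $X_\varepsilon$ has a $p$-equivalent $Y/p$. By (2.4), coefficientwise,

$$K_{X_\varepsilon}=\varepsilon\kappa+O(\varepsilon^2),\qquad \kappa(t)=\frac{1-(1-t)^\beta}{\beta}=\sum_{j\ge1}\frac{(\theta)_{j-1}}{j!}t^j.$$

The $k$-th term of (2.6) is $O(\varepsilon^k)$. Subtracting $p$ times (2.6) from $p^n$ times (2.7) gives, for $n\ge2$,

$$EY^n=pEX_\varepsilon^n+p(p-1)\varepsilon^2\frac{n!}{2(\theta)_{n-2}}[t^n]\kappa^2+O(\varepsilon^3).\tag{5.1}$$

Expanding $\kappa^2$, we find

$$\frac{n!}{2(\theta)_{n-2}}[t^n]\kappa^2=\frac1\beta\Big(\theta+n-2-\frac{(2\theta-1)_{n-1}}{(\theta)_{n-2}}\Big).$$

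Take second differences in $n$. The second difference of $(a)_k/(c)_k$ is $(a-c)(a-c-1)(a)_k/(c)_{k+2}$, so for $k\ge0$

$$E\big[Y^2(1-Y)^2\,Y^k\big]=p(p-1)\varepsilon^2\,\frac{2\theta-1}{\theta+1}\,\frac{(2\theta)_k}{(\theta+2)_k}+O(\varepsilon^3).$$

Suppose $\theta\ne\frac12$. The case $k=0$ forces $(2\theta-1)/(\theta+1)>0$. Apply Lemma 5.1 to the laws of $Y$ weighted by $Y^2(1-Y)^2$ and normalized. It gives $|2\theta|\le|\theta+2|$, that is, $-\frac23\le\theta\le2$. Hence $\frac12\le\theta\le2$, which means $\alpha\le0$ or $\alpha\ge3$.

**(d) $d=2$, and $\alpha\le0$ or $\alpha\ge3$.** Let $b$ equal $(1,0)$ and $(0,1)$ with probability $\varepsilon$ each, and $0$ otherwise. Suppose that $Y/p$ is a $p$-equivalent. Then (5.1) holds for $y^TY$ and $y^Tb$, with $\kappa(t)$ replaced by $\kappa(y_1t)+\kappa(y_2t)$. Comparing coefficients of $y_1^jy_2^k$ for $j,k\ge1$ gives

$$E\big[Y_1^jY_2^k\big]=p(p-1)\varepsilon^2\frac{(\theta)_{j-1}(\theta)_{k-1}}{(\theta)_{j+k-2}}+O(\varepsilon^3).$$

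By Vandermonde's identity,

$$E\big[Y_1^2Y_2^2(Y_1+Y_2)^k\big]=p(p-1)\varepsilon^2\,\frac{\theta}{\theta+1}\,\frac{(2\theta+2)_k}{(\theta+2)_k}+O(\varepsilon^3).$$

Since $\theta>0$, this contradicts Lemma 5.1. □

## 6. Properties of $b_p$ and the Equivalence of the Two Programs

In this section $d=1$, $\alpha\le0$ or $\alpha\ge3$, and $b$ has variance $\sigma^2>0$. By (2.7), $b_p$ has mean $Eb$ and variance $\sigma^2/p$, like the mean of a sample of size $p$. The analogy goes further.

**Theorem 6.1.** (a) The variables $\sqrt p\,(b_p-Eb)$, $p\ge1$, are uniformly bounded. As $p\to\infty$ they converge in distribution. For $\alpha\ne3$ the limit has density proportional to

$$(2\theta\sigma^2-x^2)^{\theta-3/2},\qquad x^2<2\theta\sigma^2.$$

For $\alpha=3$ it gives mass $\frac12$ to each of $\pm\sigma$.

(b) If $\alpha\le0$, then $Eh(b_p)$ is nonincreasing in $p$ for every convex $h:\mathbb R\to\mathbb R$.

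*Proof.* (a) Assume $Eb=0$. The function (2.4) belonging to $\sqrt p\,b_p$ is $pK_b(t/\sqrt p)$, and $K_b(t)=\frac12\theta\sigma^2t^2+O(t^3)$. These functions are bounded by $\frac12$ on a disc independent of $p$, so Lemma 2.2(d) gives the uniform bound. They converge to $\frac12\theta\sigma^2t^2$. By (2.6) the odd moments tend to $0$, and the moment of order $2k$ tends to

$$\frac{(2k)!}{k!\,(\theta)_k}\Big(\frac{\theta\sigma^2}2\Big)^k=(2\theta\sigma^2)^k\frac{(1/2)_k}{(\theta)_k}.$$

These are the moments of the stated laws.

(b) Let $\mu$ be the law of $b_p$. Nevanlinna's representation gives $F'(z)-1=\int(z-a)^{-2}\varsigma(da)$, with $\varsigma\ge0$ supported in the convex hull of the support of $\mu$. Let $T$ have the beta distribution with parameters $-\beta$ and $2$. Then

$$(z-x)^\beta(z-a)^{-2}=E\big(z-a-T(x-a)\big)^{\beta-2}.$$

Substituting in (4.2) and comparing coefficients, we obtain for every polynomial $h$

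$$p\frac d{dp}Eh(b_p)=-\frac1\theta\iint Eh''\big(a+T(x-a)\big)\,\mu(dx)\,\varsigma(da).$$

By (a), one compact interval contains all the supports. On it, every convex function is a uniform limit of convex polynomials. □

| Order | Kernel $\phi(t)$ | $\theta$ | Limit law |
|---|---|---|---|
| $0$ | $t-1-\log t$ | $2$ | semicircle |
| $-1$ | $(t-1)^2/(2t)$ | $3/2$ | uniform |
| $3$ | $(t-1)^2(t+2)/6$ | $1/2$ | two points |

*Table 6.1. Limit laws for three kernels. The arcsine law is approached as $|\alpha|\to\infty$.*

We return to the stochastic program.

**Theorem 6.2.** (a) There is a constant $c>0$, depending on $b$ and $\alpha$, such that for all $p\ge1$

$$P_{p,b}(s)=P_{1,b_p}(s)\qquad\text{whenever }s\ge Eb-c/\sqrt p.$$

(b) Suppose that $v=\inf\{g_0(x):g(x)\ge Eb\}$ is finite, and that some $\bar y\ge0$ satisfies $g_0(x)+\bar y\,(Eb-g(x))\ge v$ for all $x$. Then, for all sufficiently large $p$, the programs $\text{(DP)}_{p,b}$ and $\text{(DP)}_{1,b_p}$ have the same optimal value and the same optimal solutions.

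*Proof.* (a) Put $W(y)=S_1(yb)$ and $W_p(y)=S_p(yb)=pW(y/p)$. By Theorem 6.1(a), there is $c_1>0$ such that Lemma 2.1 applies to both $b/p$ and $b_p$ for $|y|\le c_1\sqrt p$. By analyticity, $S_1(yb_p)=W_p(y)$ on this whole interval.

Equality in (2.3) shows that the two penalties agree for

$$W_p'(c_1\sqrt p)\le s\le Eb,$$

and both vanish for $s\ge Eb$. If $c_1$ is small enough, then

$$W_p'(c_1\sqrt p)=W'(c_1/\sqrt p)\le Eb-\frac{\sigma^2c_1}{2\sqrt p}.$$

Take $c=\sigma^2c_1/2$.

(b) Both optimal values are at most $v$. By (a), the objectives agree except where $g(x)<Eb-c/\sqrt p$. At such a point apply (2.3) with $y=\bar y+1$, which is at most $c_1\sqrt p$ for large $p$. Since $W_p(y)=yEb-O(1/p)$, both objectives are at least

$$g_0(x)+(\bar y+1)\big(Eb-g(x)\big)-O(1/p)\ \ge\ v+\frac c{\sqrt p}-O(1/p).$$

The error term does not depend on $x$. For large $p$ the bound exceeds $v$, so these points affect neither the optimal values nor the optimal solutions. □

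The order $p^{-1/2}$ in (a) cannot be improved. By Theorem 6.1(a), there is a constant $C$ such that $P_{1,b_p}(s)=\infty$ for $s<Eb-C/\sqrt p$. On the other hand, $P_{p,b}(s)$ is finite for every $s>\operatorname{ess\,inf}b$.
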